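# When does the hybrid Bregman ADMM accelerate? A penalty threshold and the optimal rate for convex regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**
In the hybrid Bregman alternating direction method of multipliers of Tu, Zhang, Gao and Feng, extrapolation moves only the center of one Bregman distance. We ask whether this accelerates the method on regularized least squares problems. We use the weights $(k-1)/(k+2)$ without restart, a fixed penalty $\beta$, and quadratic kernels, the second being $\frac\gamma2\|\cdot\|^2$. For $(\beta,\gamma)$ in an explicit region, the objective error is $O(1/k^2)$ on every solvable problem with a convex regularizer. Outside this region, apart from one boundary arc, the method can diverge geometrically. For $\gamma=0$, acceleration is guaranteed if and only if $\beta\ge(\sqrt5-1)/2$. With suitable parameters and a warm start of fixed length, the leading constant is smaller than the optimal constant for general smooth composite problems. Finally, we determine the best guarantee available to span methods with $N$ gradient evaluations on convex regularized least squares problems. It is exactly $\frac12LR^2\tan^2\frac{\pi}{4N+2}$, where $L$ bounds the curvature of the loss and $R$ bounds the initial distance to a solution.

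**Keywords** Alternating direction method of multipliers · Bregman distance · Extrapolation · Regularized least squares · Worst-case complexity

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $f_1,f_2$ be convex functions. This paper concerns the problem

$$\min_{x,y}\ f_1(x)-f_2(x)+\tfrac12\|y\|^2\quad\text{s.t.}\quad Ax-y=b,\tag{1}$$

and especially its convex case $f_1=f$, $f_2=0$, that is,

$$\min_x\ F(x)=f(x)+\ell(x),\qquad \ell(x)=\tfrac12\|Ax-b\|^2.\tag{2}$$

Examples are the lasso, constrained least squares and, in the nonconvex case, $l_{1-2}$ regularization. Throughout, $L>0$ is an upper bound for $\|A\|^2$, and $R$ is an upper bound for the distance from the starting point to a solution of (2).

Tu, Zhang, Gao and Feng [15] introduced a hybrid Bregman alternating direction method of multipliers (ADMM) for a class of problems containing (1). It extends the method of Sun et al. [14], and it uses extrapolation in an unusual way. The Bregman distance in the $x$-subproblem is centered at an extrapolated point, while the second block and the multiplier receive no momentum and the penalty $\beta$ stays fixed.

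The observed effect is large. In Table 2 of [15] the method needs about 470 iterations, against more than 5000 for the method of [14] and about 600 for the FISTA-type method of [16]. The theory in [15] does not explain this. It gives no rate, and on problem (1) it requires $\beta>1$, whereas the experiment uses $\beta=1/2$.

Known accelerated splitting methods work differently. Goldstein et al. [4] extrapolate the multiplier and assume that both blocks are strongly convex. The $O(1/k^2)$ rates in [2,17] use varying steps or penalties, and the bound in [13] retains an $O(1/k)$ term. See [3,6] for recent primal-dual and augmented Lagrangian methods with Nesterov momentum.

For problem (2) itself, the benchmarks are proximal gradient methods. After $N$ steps, FISTA [1] guarantees an error of at most $2LR^2/N^2$. The best bound known to us is $(1+o(1))LR^2/N^2$, obtained by Jang, Das Gupta and Ryu [7] for OptISTA. They also prove that their bound is optimal, in large dimension, when $\ell$ ranges over all convex functions with $L$-Lipschitz gradient. For quadratic $\ell$ and $f=0$, the classical optimal value is $LR^2/(2(2N+1)^2)$ [11].

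This leads to our question. *For which fixed parameters does moving the Bregman center accelerate the ADMM, and how does the resulting guarantee compare with the best possible one?* For quadratic kernels and the weights $(k-1)/(k+2)$, we prove the following.

- In an explicit parameter region, the method has rate $O(1/k^2)$ on every solvable problem (2) (Theorem 1).
- Outside this region, apart from one boundary arc that we leave undecided, it can diverge geometrically, also with the $l_{1-2}$ regularizer (Theorem 2). When the second kernel is zero, the exact threshold is $\beta=(\sqrt5-1)/2$.
- With suitable parameters and a warm start of fixed length, it attains $(0.9+\varepsilon)LR^2/N^2$ (Corollary 2), which is below the bound of [7].
- The optimal guarantee for (2) among span methods is exactly $\frac12LR^2\tan^2\frac\pi{4N+2}\sim\frac{\pi^2}{32}LR^2/N^2$, and an explicit method attains it (Theorem 3).

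There is no conflict with the lower bound of [7], because our loss is quadratic.

## 2 Preliminaries

For a positive semidefinite matrix $Q$, we write $\langle u,v\rangle_Q=\langle u,Qv\rangle$ and $\|v\|_Q^2=\langle v,v\rangle_Q$. The point $\operatorname{prox}_{\tau f}(v)$ is the minimizer of $\tau f+\frac12\|\cdot-v\|^2$.

In problem (2) we always assume that $f$ is proper, closed and convex, and that a minimizer $x^*$ exists. Put $F^*=F(x^*)$, $y^*=Ax^*-b$ and

$$\tilde f(x)=f(x)-f(x^*)+\langle A^Ty^*,x-x^*\rangle .$$

Since $-A^Ty^*\in\partial f(x^*)$, we have $\tilde f\ge0=\tilde f(x^*)$. Expanding $\ell$ at $x^*$ gives

$$F(x)-F^*=\tilde f(x)+\tfrac12\|A(x-x^*)\|^2.\tag{3}$$

Let $v=(v_k)_{k\ge0}$ be a sequence of vectors, extended by $v_{-1}=v_0$. Define $Z_k^\pm(v)=(k+1)v_k\pm(k-1)v_{k-1}$ for $k\geq0$, so that $Z_0^+=0$ and $Z_0^-=2v_0$. For $k\ge1$ define

$$G_k^\pm(v)=\frac{Z_k^\pm(v)\pm Z_{k-1}^\pm(v)}{4k-2},\qquad M_k(v)=k(k+1)v_k-(k-1)(k-2)v_{k-2}.$$

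The vector $Z_k^-/2$ is the usual auxiliary point in the analysis of FISTA [1]. We shall test optimality conditions against $M_k$, which compares iterates that are two steps apart.

**Lemma 1** *Let $k\ge1$ and $\delta_k=v_k-v_{k-2}$. For every positive semidefinite $Q$,*

$$G_k^\pm=\tfrac14(v_k\pm2v_{k-1}+v_{k-2})+\tfrac{3}{8k-4}\delta_k,\tag{4}$$

$$M_k=(k^2-k-2)\delta_k+(4k-2)(G_k^++G_k^-),\tag{5}$$

$$\langle G_k^\pm,M_k\rangle_Q=\tfrac14\big(\|Z_k^\pm\|_Q^2-\|Z_{k-1}^\pm\|_Q^2\big)+(2k-1)\|G_k^\pm\|_Q^2.\tag{6}$$

*Proof* We have $(4k-2)G_k^\pm=(k+1)v_k\pm(2k-1)v_{k-1}+(k-2)v_{k-2}$, which gives (4) and (5). Put $X=Z_k^\pm$ and $Y=\pm Z_{k-1}^\pm$. Then

$$M_k=kX-(k-1)Y=(k-\tfrac12)(X-Y)+\tfrac12(X+Y).$$

Pairing this with $G_k^\pm=(X+Y)/(4k-2)$ proves (6). □

For a sequence of iterates $(x_k)$ we use the notation

$$e_k=x_k-x^*,\qquad a_k=Ae_k,\qquad \bar x_k=\frac{(k+1)x_k+(k-1)x_{k-1}}{2k}.$$

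Note that $Z_k^+(a)=2kA(\bar x_k-x^*)$.

**Lemma 2** *Suppose that $s_k\in\partial\tilde f(x_k)$ for $1\le k\le N$. Then, omitting terms with zero weight,*

$$\sum_{k=1}^N\langle s_k,M_k(e)\rangle\ge N(N+1)\tilde f(x_N)+N(N-1)\tilde f(x_{N-1})\ge2N^2\tilde f(\bar x_N).$$

*Proof* Let $W_k=k(k+1)$, so that $W_{-1}=W_0=0$. Then $M_k(e)=(W_k-W_{k-2})e_k+W_{k-2}(x_k-x_{k-2})$. Two subgradient inequalities give

$$\langle s_k,M_k(e)\rangle\ge W_k\tilde f(x_k)-W_{k-2}\tilde f(x_{k-2}).$$

Summation proves the first claim, and convexity proves the second. □

## 3 The hybrid Bregman ADMM for least squares problems

We take the kernels $\phi=\frac12\|\cdot\|_Q^2$ and $\psi=\frac\gamma2\|\cdot\|^2$, where $Q\succeq0$ and $\gamma\ge0$. For a penalty $\beta>0$, set $\sigma=1+\beta+\gamma$. When $\beta\sigma\ge1$, also set

$$\chi=1+\beta-\gamma\sigma+2\sqrt{\gamma\sigma(\beta\sigma-1)} .$$

The parameter region is the following.

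**Assumption 1** $\beta\sigma\ge1$ and $\chi>0$.

On problem (1), the method of [15] reads as follows.

---

**Algorithm 1** Hybrid Bregman ADMM with Nesterov weights

**Input:** $(\xi_0,x_0,y_0,\lambda_0)$, $x_{-1}=x_0$, $r\ge0$, and $\alpha_k=\max\{0,\frac{k-1}{k+2}\}$.

For $k=0,1,\dots$, set $u_k=x_k+\alpha_k(x_k-x_{k-1})$ and compute

$$\begin{aligned}
\xi_{k+1}&\in\arg\min_\xi\ f_2^*(\xi)-\langle x_k,\xi\rangle+\tfrac r2\|\xi-\xi_k\|^2,\\
x_{k+1}&\in\arg\min_x\ f_1(x)-\langle\xi_{k+1}+A^T\lambda_k,x\rangle+\tfrac\beta2\|Ax-y_k-b\|^2+\tfrac12\|x-u_k\|_Q^2,\\
y_{k+1}&=\arg\min_y\ \tfrac12\|y\|^2+\langle\lambda_k,y\rangle+\tfrac\beta2\|Ax_{k+1}-y-b\|^2+\tfrac\gamma2\|y-y_k\|^2,\\
\lambda_{k+1}&=\lambda_k-\beta(Ax_{k+1}-y_{k+1}-b).
\end{aligned}$$

---

Here $f_2^*$ is the convex conjugate of $f_2$. For problem (2) we have $\xi_{k+1}=0$. We assume that the $x$-subproblems have solutions. This is automatic for the *linearized kernel* used in [15],

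$$Q=tI-\beta A^TA,\qquad t>0,\quad t\ge\beta\|A\|^2,\tag{7}$$

for which the $x$-step on problem (2) becomes

$$x_{k+1}=\operatorname{prox}_{f/t}\Big(u_k-\tfrac1tA^T\big(\beta(Au_k-y_k-b)-\lambda_k\big)\Big).\tag{8}$$

**Remark 1** (i) For $\gamma=0$, Assumption 1 says that $\beta\ge(\sqrt5-1)/2$.

(ii) If $\beta=1$, $\gamma=0$ and $\lambda_0=-y_0$, then (8) is FISTA with the weights $\alpha_k$. A smaller penalty permits the longer step $1/t=1/(\beta L)$.

(iii) The second kernel makes smaller penalties admissible. Assumption 1 holds for $(\beta,\gamma)=(\frac12,\frac12)$. It also holds for $(0.45,0.9)$, where $\beta\sigma=1.0575$ and $\chi=-0.665+\sqrt{0.48645}>0$.

## 4 Convergence analysis

For problem (2), put $\eta_k=y_k-y^*$ and $p_k=-\lambda_k-y^*$. For $k\ge1$, the optimality conditions of Algorithm 1 are

$$Q(x_k-u_{k-1})+A^Tw_k+s_k=0,\qquad s_k\in\partial\tilde f(x_k),\tag{9}$$

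where

$$\begin{gathered}p_k=\eta_k+\gamma(\eta_k-\eta_{k-1}),\qquad p_k-p_{k-1}=\beta(a_k-\eta_k),\\ w_k=p_{k-1}+\beta(a_k-\eta_{k-1})=p_k+\beta(\eta_k-\eta_{k-1}).\end{gathered}\tag{10}$$

Thus $w$ is obtained from $a$ by a time-invariant linear system. Separating such a system from a subdifferential is the viewpoint of [8]. Our analysis must in addition handle weights that grow like $k^2$. Define

$$\Pi(\zeta)=\beta+(1-\zeta)+\gamma(1-\zeta)^2,\qquad P(\zeta)=\frac{\beta\big(1+(\beta+\gamma)(1-\zeta)\big)}{\Pi(\zeta)},$$

$$D(\mu)=\beta\sigma-1+(1+\beta-\gamma\sigma)\mu+\gamma\sigma\mu^2 .$$

**Lemma 3** *The functions $\Pi$ and $P$ have no zeros or poles in the closed unit disc, and they are positive on $[-1,1]$. With $\mu=2-2\cos\omega$,*

$$\operatorname{Im}\big(e^{i\omega}P(e^{-i\omega})\big)=\frac{\beta D(\mu)\sin\omega}{|\Pi(e^{-i\omega})|^2}.\tag{11}$$

*Moreover, with $\rho=P(-1)>0$,*

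$$P(\zeta)=\tfrac14(1+\zeta)^2+\tfrac\rho4(1-\zeta)^2+(1-\zeta^2)H(\zeta),\tag{12}$$

*where $H(\zeta)=\sum_{j\ge0}h_j\zeta^j$ has real, geometrically decaying coefficients. Under Assumption 1, there is $c>0$ such that $\operatorname{Re}H(\zeta)\ge c|1-\zeta|^2$ for $|\zeta|=1$.*

*Proof* On the disc we have $\operatorname{Re}(1-\zeta)\ge0$. As polynomials in $1-\zeta$, the numerator and denominator of $P$ have only roots with negative real part, and their coefficients are nonnegative. This proves the first claim.

For $\zeta=e^{-i\omega}$ we have $(1-\zeta)^2=-\mu\zeta$, and hence

$$\Pi(e^{-i\omega})=1+\beta-(1+\gamma\mu)e^{-i\omega}.\tag{13}$$

The imaginary part of $\big(\sigma e^{i\omega}-\sigma+1\big)\big(1+\beta-(1+\gamma\mu)e^{i\omega}\big)$ equals

$$\big[\sigma(1+\beta)-(1+\gamma\mu)(\sigma+1-\sigma\mu)\big]\sin\omega=D(\mu)\sin\omega ,$$

which gives (11).

Since $P(1)=1$ and $P(-1)=\rho$, equation (12) defines a rational function $H$ without poles in the closed disc. On the circle, $(1\pm\zeta)^2/\zeta$ is real and $(1-\zeta^2)/\zeta=2i\sin\omega$. Therefore $\operatorname{Re}H=\beta D(\mu)/(2|\Pi|^2)$. Under Assumption 1, the arithmetic-geometric mean inequality gives $D(\mu)\ge\chi\mu=\chi|1-\zeta|^2$. □

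### 4.1 Acceleration

In this subsection we consider problem (2) with $x_0\in\operatorname{dom}f$. The letters $C,C_0,C_1,C_2$ denote positive constants that depend only on $(\beta,\gamma)$. We measure the initial residual by

$$\Delta_0=F(x_0)-F^*+\|Ax_0-y_0-b\|^2+\|\lambda_0+y_0\|^2 .$$

By (3), each of $\tilde f(x_0)$, $\|a_0\|^2$, $\|\eta_0\|^2$ and $\|p_0\|^2$ is at most $C\Delta_0$.

**Lemma 4** *For each $k$ there is a constant $B_k$, depending only on $(k,\beta,\gamma)$, such that $\|a_k\|^2\le B_k\Delta_0$.*

*Proof* Pair (9) with $d_k=x_k-x_0$. We have $\langle s_k,d_k\rangle\ge-\tilde f(x_0)$ and $w_k=\beta Ad_k+(\beta a_0+p_{k-1}-\beta\eta_{k-1})$. Young's inequality then gives

$$\|d_k\|_Q^2+\beta\|Ad_k\|^2\le2\tilde f(x_0)+\|u_{k-1}-x_0\|_Q^2+\tfrac1\beta\|\beta a_0+p_{k-1}-\beta\eta_{k-1}\|^2 .$$

By (10), $\eta_k$ and $p_k$ are fixed linear combinations of $a_k,\eta_{k-1},p_{k-1}$. Induction now bounds $\|d_k\|_Q^2+\|a_k\|^2+\|\eta_k\|^2+\|p_k\|^2$ by a multiple of $\Delta_0$ of the required kind. □

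The next estimate is the main step.

**Proposition 1** *Under Assumption 1, for every $N\ge1$,*

$$\sum_{k=1}^N\langle w_k,M_k(a)\rangle\ge\tfrac14\|Z_N^+(a)\|^2+\tfrac\rho4\|Z_N^-(a)\|^2-C_0\Delta_0 .$$

*Proof* In this proof, $Z_k^\pm$, $G_k^\pm$, $M_k$ and $\delta_k$ refer to the sequence $a$.

*Step 1: decomposition of $w$.* For $v\in\{a,\eta,p,w\}$, consider the formal series $\hat v=\sum_{k\ge1}(v_k-a_0)\zeta^k$. Eliminating $\hat\eta$ and $\hat p$ from (10) gives $\hat w=P\hat a+T/\Pi$. Here $T$ is a polynomial whose coefficients are fixed linear combinations of $\eta_0-a_0$ and $p_0-a_0$. By Lemma 3, the Taylor coefficients $\epsilon_k$ of $T/\Pi$ decay geometrically, and $\sum_kk^3\|\epsilon_k\|^2\le C\Delta_0$. From (12) and (4) we obtain

$$w_k=G_k^++\rho G_k^-+r_k,\qquad r_k=\sum_{j=0}^{k-1}h_j\delta_{k-j}-\frac{3(1+\rho)}{8k-4}\delta_k+\epsilon_k .$$

By (5) and (6), the sum to be estimated equals

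$$\tfrac14\|Z_N^+\|^2+\tfrac\rho4\|Z_N^-\|^2-\rho\|a_0\|^2+S_1+S_2,$$

where

$$S_1=\sum_{k=1}^N(2k-1)\big(\|G_k^+\|^2+\rho\|G_k^-\|^2+2\langle r_k,G_k^++G_k^-\rangle\big),$$

$$S_2=\sum_{k=1}^N(k^2-k-2)\langle r_k,\delta_k\rangle .$$

It remains to show that $S_1+S_2\ge-C\Delta_0$.

*Step 2: the sum $S_1$.* Let $J=\sum_{k=1}^Nk\|\delta_k\|^2$. For $0\le j<k$ we have $k\le(j+1)(k-j)$. Since $\sum_j\sqrt{j+1}\,|h_j|<\infty$, Young's convolution inequality gives $\sum_{k=1}^Nk\|r_k\|^2\le C(J+\Delta_0)$. Completing squares, we get

$$S_1\ge\tfrac12\sum_{k=1}^Nk\|G_k^+\|^2-C(J+\Delta_0).\tag{14}$$

*Step 3: the sum $S_2$.* Put $U_k=k\delta_k$ for $1\le k\le N$ and $U_k=0$ otherwise. Let $V=\sum_{k=0}^N\|U_{k+1}-U_k\|^2$. The last two terms of $r_k$ contribute at least $-C(J+\Delta_0)$ to $S_2$. For the first term we use

$$|(k^2-k-2)-k(k-j)|\le3k(j+1)\le3(j+1)^2\sqrt{k(k-j)} .$$

By the Cauchy–Schwarz inequality, replacing the weight $k^2-k-2$ by $k(k-j)$ changes the double sum by at most $CJ$. Parseval's identity and Lemma 3 therefore give

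$$S_2\ge\sum_k\sum_{j\ge0}h_j\langle U_{k-j},U_k\rangle-C(J+\Delta_0)\ge cV-C(J+\Delta_0).\tag{15}$$

*Step 4: absorbing $J$.* Let $C_1$ be the sum of the two constants $C$ in (14) and (15). Put $g_k=a_k+a_{k-1}$, so that $\delta_k=g_k-g_{k-1}$. Summation by parts gives

$$J=\sum_{k=1}^N\langle U_k,g_k-g_{k-1}\rangle=-\sum_{k=0}^N\langle U_{k+1}-U_k,g_k\rangle .$$

Here $g_0=2a_0$, and $g_k=2G_k^++(\frac12-\frac3{4k-2})\delta_k$ for $k\ge1$. By Young's inequality,

$$(C_1+1)J\le cV+C\Delta_0+C_2\sum_{k=1}^N\big(\|G_k^+\|^2+\|\delta_k\|^2\big).$$

Together with (14) and (15), this yields

$$S_1+S_2\ge\sum_{k=1}^N\Big(\frac k2-C_2\Big)\big(\|G_k^+\|^2+\|\delta_k\|^2\big)-C\Delta_0 .$$

Only the terms with $k<2C_2$ can be negative. By Lemma 4, their sum is at least $-C\Delta_0$. □

**Theorem 1** *Suppose that Assumption 1 holds. Apply Algorithm 1 to problem (2), with any $Q\succeq0$ and any initial point such that $x_0\in\operatorname{dom}f$. There is a constant $C$, depending only on $(\beta,\gamma)$, such that for all $N\ge1$,*

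$$F(\bar x_N)-F^*\le\frac{2\|x_0-x^*\|_Q^2+C\Delta_0}{N^2},\qquad F(x_N)-F^*\le\frac{C\big(\|x_0-x^*\|_Q^2+\Delta_0\big)}{N^2}.$$

*Proof* Define $E_k=\|Z_k^-(e)\|_Q^2$, $c_k=\frac{2k-1}{2k+2}$, and

$$\Theta_N=N(N+1)\tilde f(x_N)+N(N-1)\tilde f(x_{N-1})+\tfrac14\|Z_N^+(a)\|^2+\tfrac\rho4\|Z_N^-(a)\|^2\ge0 .$$

The choice of $\alpha_k$, together with $x_{-1}=x_0$, gives

$$x_k-u_{k-1}=\frac{4k-2}{k+1}G_k^-(e),\qquad k\ge1.\tag{16}$$

Pair (9) with $M_k(e)$ and sum over $k$. By (6), Lemma 2 and Proposition 1,

$$\sum_{k=1}^Nc_k(E_k-E_{k-1})+\Theta_N\le C_0\Delta_0 .$$

Let $\Lambda=E_0+4C_0\Delta_0=4\|e_0\|_Q^2+4C_0\Delta_0$. Since $c_1=\frac14$, the last inequality can be written as

$$c_NE_N+\Theta_N\le c_1\Lambda+\sum_{k=1}^{N-1}(c_{k+1}-c_k)E_k .$$

The sequence $c_k$ increases to $1$. If $E_k\le\Lambda$ for all $k<N$, then the right-hand side is at most $c_N\Lambda$. By induction, $E_N\le\Lambda$ and $\Theta_N\le\Lambda$ for every $N$.

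By (3) and Lemma 2, $\Theta_N\ge2N^2(F(\bar x_N)-F^*)$, which proves the first bound. Since $2(N+1)a_N=Z_N^+(a)+Z_N^-(a)$, we also have $N^2(F(x_N)-F^*)\le(1+1/\rho)\Theta_N$. This proves the second. □

### 4.2 Divergence

We now return to problem (1). The next theorem applies to $f_1=f_2=0$, to the lasso and to $l_{1-2}$ regularization, for every $r\ge0$.

**Theorem 2** *Suppose that either $\beta\sigma<1$, or $\beta\sigma\ge1$ and $\chi<0$. Then there is a nonempty open interval $\mathcal K\subset(0,1/\beta)$, depending only on $(\beta,\gamma)$, with the following property. Let $f_1,f_2$ be convex and globally Lipschitz, let $Q$ be given by (7), and suppose that $A^TA/t$ has an eigenvalue in $\mathcal K$. Then, for some initial point, Algorithm 1 satisfies*

$$\limsup_{k\to\infty}\|Ax_k\|^{1/k}>1 .$$

*Proof* *Step 1: an unstable root.* The hypothesis implies that $D$ is negative at some $\mu>0$. Since $D(\mu)\ge\beta\sigma+\beta$ for $\mu\ge1$, this point lies in $(0,1)$.

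The function $\Psi(\zeta)=(1-\zeta)^2/P(\zeta)$ is holomorphic and has no zeros in the open unit disc. We claim that it takes a negative real value there. Otherwise its continuous argument, normalized to vanish at $0$, lies in $(-\pi,\pi)$. Normalize $\arg P$ in the same way, and let $\zeta\to e^{-i\omega}$ with $0<\omega<\pi$. Since $\arg(1-\zeta)\to(\pi-\omega)/2$, we obtain

$$\omega+\arg P(e^{-i\omega})\ge0 .$$

Along this arc, the numerator of $P$ has argument in $(0,(\pi-\omega)/2)$. By (13), its denominator has argument in $(0,\pi)$. Hence $\omega+\arg P(e^{-i\omega})<\pi$ as well. Now (11) gives $D\ge0$ on $(0,4)$, a contradiction.

Because $\Psi$ is an open map, there is an open interval of numbers $\nu>0$ for which

$$(1-\zeta)^2+\nu P(\zeta)=0\tag{17}$$

has a root $\zeta_0$ with $|\zeta_0|<1$. This root is not real, since $P>0$ on $[-1,1]$. Let $\mathcal K$ be the image of that interval under $\nu\mapsto\kappa=\nu/(1+\beta\nu)$.

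*Step 2: reduction to one mode.* Let $A^TAv=\kappa tv$ with $\kappa\in\mathcal K$ and $\|v\|=1$. For the rest of the proof, let $a_k,\eta_k,p_k$ denote the inner products of $Av$ with $Ax_k,y_k,-\lambda_k$, respectively. Put $w_k=p_k+\beta(\eta_k-\eta_{k-1})$. These scalars satisfy (10) up to constant terms.

The Lipschitz assumptions bound both the subgradients of $f_1$ and the set $\operatorname{dom}f_2^*$. The $x$-step therefore gives

$$a_k-a_{k-1}-\alpha_{k-1}(a_{k-1}-a_{k-2})+\nu w_k=O(1),\tag{18}$$

uniformly in $k$ and in the initial point.

Let $X_k=(a_k,a_{k-1},\eta_k,p_k)$. Take $\mathcal E=\mathbb R^4$ if $\gamma>0$. If $\gamma=0$, take $\mathcal E=\{p=\eta\}$ and start with $p_0=\eta_0$. On $\mathcal E$ we then have

$$X_{k+1}=T_kX_k+O(1),$$

where $T_k\to T_\infty$ because $\alpha_k\to1$. By (17), $\eta_k=\zeta_0^{-k}$ defines a solution of the homogeneous limit recursion. Hence $1/\zeta_0$ is an eigenvalue of $T_\infty$.

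Split $\mathcal E=\mathcal E^+\oplus\mathcal E^-$ into the invariant subspaces belonging to eigenvalues of modulus $>1$ and $\le1$. Since $\zeta_0$ is not real, $\dim\mathcal E^+\ge2$. Choose norms and numbers $1<\vartheta_1<\vartheta<\vartheta_2$ such that $T_\infty$ expands by at least $\vartheta_2$ on $\mathcal E^+$ and by at most $\vartheta_1$ on $\mathcal E^-$. For sufficiently large $k_1\ge2$ and $B$, and all $k\ge k_1$,

$$|X_k^+|\ge\max\{|X_k^-|,B\}\quad\Longrightarrow\quad|X_{k+1}^+|\ge\vartheta|X_k^+|\ge|X_{k+1}^-|.\tag{19}$$

*Step 3: choice of the initial point.* In the homogeneous recursion, $(a_k,\eta_k,p_k)=0$ implies $p_{k-1}=\eta_{k-1}=0$ and $a_{k-1}+\alpha_{k-1}(a_{k-1}-a_{k-2})=0$. We have $\alpha_k>0$ for $k\ge2$ and $\alpha_0=\alpha_1=0$. Arguing backwards, we see that $X_{k_1}=0$ forces $(a_0,\eta_0,p_0)=0$.

The states reachable at time $k_1$ by the homogeneous recursion therefore form a hyperplane of $\mathcal E$. This hyperplane contains a nonzero vector of $\mathcal E^+$. Multiply the corresponding initial data by a large number. The true state at time $k_1$ differs from the homogeneous one by $O(1)$, so it satisfies the premise of (19). Thus $|X_k|$ grows at least like $\vartheta^k$.

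Finally, the recursion (10) for $(\eta,p)$ is stable, because $\Pi$ has no zeros in the closed disc. Hence $\limsup|a_k|^{1/k}\ge\vartheta$. □

Combining Theorem 1 with the case $f_1=f_2=0$ of Theorem 2 gives the threshold.

**Corollary 1** *Let $\gamma=0$. Algorithm 1 satisfies $F(x_k)-F^*=O(1/k^2)$ for every problem (2), every kernel (7) and every initial point with $x_0\in\operatorname{dom}f$ if and only if*

$$\beta\ge\frac{\sqrt5-1}{2}.$$

**Remark 2** The least squares experiment in [15] uses $(\beta,\gamma)=(\frac12,0)$. For these values one may take $\mathcal K=(0,\frac15)$. Indeed, with $z=1/\zeta$, equation (17) becomes

$$6z^3-(16-7\kappa)z^2+(14-7\kappa)z-(4-2\kappa)=0 .$$

Its roots satisfy $\prod_{i<j}(1-z_iz_j)=\kappa(5\kappa-1)/18$, and this product would be nonnegative if all roots lay in the closed disc. The experiment uses the restarted weights of [16], so Theorem 2 does not contradict it. The theorem shows that, at this penalty, Nesterov weights without restart are unsafe. For convex regularizers, Theorem 1 shows that taking $\gamma=\frac12$ removes the instability.

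## 5 Worst-case comparison

We now compare Algorithm 1 with other methods for problem (2).

### 5.1 Methods that do not fix the number of iterations

After $K$ proximal gradient steps of length $1/L$, the error is at most $LR^2/(2K)$ [1, Theorem 3.1]. The distance to $x^*$ has not increased, because each step is nonexpansive. Theorem 1 and Remark 1 (iii) therefore give the following result.

**Corollary 2** *For every $\varepsilon>0$ there is an integer $K$, independent of the problem, with the following property. Let $x_0$ be obtained by $K$ proximal gradient steps from a point within distance $R$ of $x^*$. Run Algorithm 1 on problem (2) with $(\beta,\gamma)=(0.45,0.9)$, the kernel (7) with $t=\beta L$, and $y_0=-\lambda_0=Ax_0-b$. Then*

$$F(\bar x_N)-F^*\le(0.9+\varepsilon)\frac{LR^2}{N^2}\qquad\text{for all }N\ge1 .$$

The proof of Proposition 1 suggests a further improvement. In the decomposition of $w_k$, the term $G_k^+$ alone produces the loss at $\bar x_N$. Keeping only this term leads to the iteration

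$$x_{k+1}=\operatorname{prox}_{t_kf}\big(u_k-t_k\nabla\ell(x_k)\big),\qquad t_k=\frac{4k+2}{(k+2)L},\tag{20}$$

with $u_k$ as in Algorithm 1. This is an inertial forward-backward iteration of the form studied in [10], with steps that tend to $4/L$. For $f=0$ it is a semi-iterative method of the classical kind treated in [5].

**Proposition 2** *On problem (2), iteration (20) satisfies $F(\bar x_N)-F^*\le L\|x_0-x^*\|^2/(2N^2)$ for all $N\ge1$.*

*Proof* Let $Q=LI-A^TA$. By (16) and the identity $G_k^+(e)-G_k^-(e)=e_{k-1}$, the optimality condition for $x_k$ is

$$QG_k^-(e)+A^TG_k^+(a)+s_k=0,\qquad s_k\in\partial\tilde f(x_k).$$

Pair it with $M_k(e)$ and sum. Lemmas 1 and 2 give $\frac14\|Z_N^+(a)\|^2+2N^2\tilde f(\bar x_N)\le\|e_0\|_Q^2$. By (3), the left-hand side equals $2N^2(F(\bar x_N)-F^*)$. □

### 5.2 The optimal guarantee

**Definition 1** A *span method* starts from $x_0$ and the subspace $\mathcal V=\{0\}$. At each step it evaluates $\nabla\ell$, or $\operatorname{prox}_{\tau f}$ for some $\tau>0$, at a point of $x_0+\mathcal V$. It then enlarges $\mathcal V$ by the gradient, or by the proximal point minus $x_0$. After finitely many steps it returns a point of $x_0+\mathcal V$.

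FISTA, OptISTA and (20) are span methods with one gradient evaluation per iteration. So is (8) when $y_0=-\lambda_0=Ax_0-b$. Indeed, $y_k$ and $-\lambda_k$ then have the form $Av-b$, where $v$ is an affine combination of the iterates.

The following method is designed for a prescribed number $N$ of iterations. Its last update is a reflection, as in Peaceman–Rachford splitting [9].

---

**Algorithm 2**

**Input:** $N\ge1$, $z_0=x_0$, $\theta=\frac\pi{4N+2}$, and $\tau_k=\cot\theta\,\sin2k\theta$.

For $k=1,\dots,N$, compute

$$\begin{aligned}
v_k&=\frac1{\tau_k}\Big(z_{k-1}+\cos(2k\theta)\,x_0+2\sum_{j=1}^{k-1}\cos\big(2(k-j)\theta\big)\,x_j\Big),\\
x_k&=\operatorname{prox}_{\tau_kf/L}\Big(z_{k-1}-\frac{\tau_k}L\nabla\ell(v_k)\Big),\\
z_k&=2x_k-z_{k-1}.
\end{aligned}$$

**Output:** $\hat x=2\tan^2\theta\,\sum_{k=1}^N\tau_kx_k$.

---

By the addition formula for the cosine, the sums can be updated with two stored vectors.

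**Theorem 3** *Let $N\ge1$ and $L,R>0$. Consider all problems (2), in all dimensions, with $\|A\|^2\le L$ and $\|x_0-x^*\|\le R$.*

(i) *Algorithm 2 uses $N$ gradient and $N$ proximal evaluations, and*

$$F(\hat x)-F^*\le\frac{LR^2}2\tan^2\frac\pi{4N+2}.$$

(ii) *No span method with at most $N$ gradient evaluations has a smaller worst-case error, however many proximal evaluations it uses. This holds already when $n=2N+1$ and $f$ is the indicator function of a box.*

*Proof* (i) The numbers $\tau_k$ are positive. Elementary trigonometric summation, with $(2N+1)\theta=\pi/2$, gives

$$1+\cos2k\theta+2\sum_{j=1}^{k-1}\cos2j\theta=\tau_k,\qquad\sum_{k=1}^N\tau_k=\tfrac12\cot^2\theta .$$

Thus $v_k$ is an affine combination and $\hat x$ is a convex combination. Put $Q=LI-A^TA$ and $d_k=z_k-x^*$, and define the complex vectors

$$Y_k=a_0+2\sum_{j=1}^ke^{2ij\theta}a_j .$$

The optimality condition for $x_k$ can then be written as

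$$\tfrac L2(d_k-d_{k-1})+A^T\big(Ad_{k-1}+\operatorname{Re}(e^{-2ik\theta}Y_{k-1})\big)+\tau_ks_k=0,\qquad s_k\in\partial\tilde f(x_k).$$

Pair it with $4e_k=2(d_k+d_{k-1})$, and use the identities

$$4\langle Ad_{k-1},a_k\rangle=4\|a_k\|^2-\|Ad_k\|^2+\|Ad_{k-1}\|^2,$$

$$\|Y_k\|^2-\|Y_{k-1}\|^2=4\|a_k\|^2+4\langle\operatorname{Re}(e^{-2ik\theta}Y_{k-1}),a_k\rangle .$$

Since $\langle s_k,e_k\rangle\ge\tilde f(x_k)$, we obtain

$$\|d_k\|_Q^2+\|Y_k\|^2+4\tau_k\tilde f(x_k)\le\|d_{k-1}\|_Q^2+\|Y_{k-1}\|^2 .$$

At the start, $\|d_0\|_Q^2+\|Y_0\|^2=L\|e_0\|^2$. At the end, $\operatorname{Im}Y_N=\cot\theta\,A(\hat x-x^*)$. Summation and Jensen's inequality give

$$\cot^2\theta\,\big(\|A(\hat x-x^*)\|^2+2\tilde f(\hat x)\big)\le LR^2 ,$$

and (3) completes the proof of (i).

(ii) We use a tridiagonal quadratic, as in [12], together with a constraint whose projection reveals no new coordinate, in the spirit of [7]. Let $n=2N+1$. By scaling and translation we may take $L=1$, $R=\sqrt n$ and $x_0=0$. Write $x[j]$ for the $j$th coordinate of $x$, and $\mathbf 1$ for the vector of ones.

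Define a symmetric matrix $S$ by

$$(Sx)[j]=\tfrac12\big(x[j-1]+x[j+1]\big),\qquad x[0]:=-x[1],\quad x[n+1]:=-x[n].$$

For $l=1,\dots,n$, the vector with coordinates $\sin((2j-1)l\theta)$ is an eigenvector of $S$ with eigenvalue $\cos2l\theta$. These $n$ eigenvalues are distinct and lie in $[-1,\cos2\theta]$. Consequently,

$$\Gamma=\frac{\cos(2\theta)I-S}{2\cos^2\theta}\qquad\text{satisfies}\qquad0\preceq\Gamma\preceq I .$$

Let $g$ be the vector whose first and last coordinates equal $1/(2\cos^2\theta)$ and whose other coordinates vanish. Put $q(x)=\frac12\langle x,\Gamma x\rangle-\langle g,x\rangle$.

We evaluate $q$ at two points, using $q(x)=\frac12\langle\nabla q(x),x\rangle-\frac12\langle g,x\rangle$. First, $\nabla q(\mathbf 1)=-\tan^2\theta\,\mathbf 1$, so

$$q(\mathbf 1)=-\tfrac n2\tan^2\theta-\tfrac12\langle g,\mathbf 1\rangle .$$

Second, let $\tilde x[j]=|\cos((2j-1)\theta)|/\cos\theta$. Then $\tilde x[1]=\tilde x[n]=1$ and $\tilde x[N+1]=0$. The cosine recurrence shows that $(S\tilde x)[j]-\cos(2\theta)\tilde x[j]$ equals $-1$ for $j\in\{1,n\}$ and vanishes for all other $j\ne N+1$. Hence $\nabla q(\tilde x)$ is supported on the coordinate $N+1$. It follows that $\tilde x$ minimizes $q$ on the hyperplane $x[N+1]=0$, and that $q(\tilde x)=-\frac12\langle g,\mathbf 1\rangle$. Therefore

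$$x[N+1]=0\quad\Longrightarrow\quad q(x)-q(\mathbf 1)\ge\tfrac n2\tan^2\theta .\tag{21}$$

To obtain a least squares loss, fix $\varepsilon\in(0,1)$ and set $A=((1-\varepsilon)\Gamma+\varepsilon I)^{1/2}$ and $b=A^{-1}g$. Then $\|A\|\le1$. Up to an additive constant, $\ell(x)=q(x)+\frac\varepsilon2\|x\|_{I-\Gamma}^2$. Let $f$ be the indicator function of $[0,1]^n$, so that every minimizer has norm at most $\sqrt n$.

Let $\mathcal V_j$ be the space of vectors supported on the first $j$ and the last $j$ coordinates. Projection onto the box preserves $\mathcal V_j$. Since $A^TA$ is tridiagonal and $g\in\mathcal V_1$, the map $\nabla\ell$ sends $\mathcal V_j$ into $\mathcal V_{j+1}$. After at most $N$ gradient evaluations, the output $x$ of a span method therefore satisfies $x[N+1]=0$. By (21),

$$F(x)-F^*\ge\ell(x)-\ell(\mathbf 1)\ge\tfrac n2(\tan^2\theta-\varepsilon).$$

Letting $\varepsilon\to0$ proves (ii). □

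Table 1 collects the leading constants.

**Table 1** Constants $c$ in the guarantee $(c+o(1))LR^2/N^2$ for problem (2)

| Method | $c$ | Needs $N$ in advance |
|---|---|---|
| FISTA [1] | $2$ | no |
| OptISTA [7] | $1$ | yes |
| Algorithm 1 with warm start | $0.9+\varepsilon$ | no |
| Iteration (20) | $1/2$ | no |
| Algorithm 2 (optimal among span methods) | $\pi^2/32\approx0.308$ | yes |

Three matters remain open. The arc $\beta\sigma\ge1$, $\chi=0$ is covered by neither Theorem 1 nor Theorem 2. We have not computed the constant $C$ in Theorem 1, which determines the length of the warm start. Finally, our rates concern convex regularizers, and we prove no rate for $f_2\ne0$.
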